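\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OCC}{\textup{OCC1N}}
\newcommand{\PVD}{\textup{PVD}}
\newcommand{\K}{\mathcal K}
\newcommand{\Ar}{\mathcal A}
\newcommand{\Ren}{\mathrm{Ren}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}

\begin{document}
\title{Testing for Renamability: A Dichotomy for Clause Classes,\\
and Renamings of Ground Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brandl, Ferm\"uller and Salzer showed that renamability to \OCC, like
renamability to Horn, is decidable in polynomial time, and that renamability
to \PVD\ is NP-complete. We extend this to every class that is defined clause
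by clause and is invariant under arity-preserving permutations of predicate
symbols. According to an explicit criterion, renamability is either NP-hard
for clauses of bounded size, or reduces in polynomial time to a problem about
single clauses. For monotone classes with a polynomial membership test, which
include the three above, this is a dichotomy between P and NP-complete.

We then allow each ground atom to be renamed separately. Renamability to \OCC\
remains decidable: it is EXPSPACE-complete, and polynomial if term depth and
arity are bounded. It defines a strictly larger class of clause sets with
decidable satisfiability. For Horn and \PVD\ the corresponding test is
undecidable.
\end{abstract}

\section{Introduction}

Many decidable classes of clause sets treat positive and negative literals
differently. A clause set outside such a class can sometimes be brought into it
by \emph{renaming}, that is, by reversing the signs of all literals with
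certain predicate symbols. How hard it is to find a renaming has been studied
class by class. Lewis~\cite{Lewis} reduced the problem for Horn to the
satisfiability of propositional Krom clauses, and Aspvall~\cite{Aspvall} solved
it in linear time. Eiter, Kilpel\"ainen and Mannila~\cite{EKM} proved
NP-completeness for a generalization of propositional Horn formulas. Our
starting point is the paper of Brandl, Ferm\"uller and Salzer~\cite{BFS} on two
first-order classes from~\cite{FLTZ}. They obtain a polynomial test for \OCC\
and NP-completeness for \PVD.

We generalize their result in two respects. First, we let the target be any
class defined by a condition on single clauses that is invariant under
arity-preserving permutations of predicate symbols, and we determine where the
hardness comes from. Second, we let a renaming depend on the arguments of an
atom.

\begin{example}\label{xa:intro}
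Consider the clauses
\[
 \{P(x,x)\},\qquad \{\neg P(x,f(x))\},\qquad \{\neg P(x,y),\,P(y,x)\}.
\]
In \OCC\ no positive literal may contain a variable twice. The first clause
therefore requires $P$ to be renamed, and the second forbids it. Suppose that
we rename just the ground atoms $P(t,t)$. Then all instances of the first two
clauses are negative, and each instance of the third has one positive literal,
which \OCC\ permits here. No renaming that inspects atoms only to a bounded
depth achieves this: for $t=f^j(a)$ and large~$j$ it cannot distinguish
$P(t,t)$ from $P(t,f(t))$.
\end{example}

Section~\ref{sec:notions} fixes notation. Section~\ref{sec:all} contains the
classification. Unless the admissible renamings of each clause are described by
Krom clauses and linear equations on separate sets of arities, renamability is
NP-hard. If they are, it reduces to an extension problem for single clauses. In
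section~\ref{sec:mono} we derive a dichotomy between P and NP-complete for
monotone classes with a polynomial membership test, with the three complexity
results of~\cite{BFS} as special cases. We also lower the bound for \OCC\ to
linear time, and show that the hardness for \PVD\ persists in every larger
class with decidable satisfiability. Sections~\ref{sec:ground}
and~\ref{sec:undec} determine the complexity of renaming ground atoms for \OCC,
Horn and \PVD. Section~\ref{sec:sat} shows that, for \OCC\ and \PVD, the
existence of such a renaming suffices to decide satisfiability.

\section{Basic Notions}\label{sec:notions}

A clause is a finite set of literals without equality, and input clause sets
are finite. There are infinitely many predicate symbols of each arity. Terms
are written out in full, and $n$ denotes the length of the input. We write
$L^d$ for the dual of a literal~$L$, and $C^+$ and $C^-$ for the positive and
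the negative part of a clause~$C$. A \emph{Krom clause} has at most two
literals. The \emph{skeleton} of a literal is the propositional literal left
after deleting its arguments. An expression is \emph{linear} if no variable
occurs in it twice.

The arguments of a predicate symbol are at \emph{depth}~$0$, their immediate
subterms are at depth~$1$, and so on. In a term taken by itself the root is at
depth~$0$. By $\tau(E)$ we denote the greatest depth in~$E$ (zero if $E$
contains no term), and by $\tmin(v,E)$ and $\tmax(v,E)$ the least and the
greatest depth at which the variable $v$ occurs in~$E$. A clause $C$ belongs to
\begin{itemize}
\item Horn iff $|C^+|\le1$;
\item \OCC\ iff $C^+$ is linear and $\tmax(v,C^+)\le\tmin(v,C^-)$ for all
  $v\in\var(C^+)\cap\var(C^-)$;
\item \PVD\ iff every $v\in\var(C^+)$ occurs in $C^-$ and satisfies
  $\tmax(v,C^+)\le\tmax(v,C^-)$.
\end{itemize}

A \emph{clause class} is any set $\K$ of clauses that is closed under
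arity-preserving permutations of the predicate symbols. A \emph{renaming}
$\rho$ is a set of predicate symbols, and acts by dualizing the literals with
these symbols. We identify it with the assignment that gives value~$1$ exactly
to its members. $\Ren(\K)$ is the problem of deciding for a clause set $S$
whether $\rho(S)\subseteq\K$ for some~$\rho$. Such a renaming is called
\emph{suitable}.

We use two facts from~\cite{APT}. A finite set of propositional Krom clauses
can be tested for satisfiability, and a model found, in linear time. If it does
not contain the empty clause, it is unsatisfiable iff some closed walk in its
implication graph contains a literal and its dual. This graph has the edges
$L^d\to M$ and $M^d\to L$ for each clause $\{L,M\}$, where $L=M$ is allowed.

\section{Testing for Renamability to Arbitrary Clause Classes}\label{sec:all}

\begin{definition}
Let $\K$ be a clause class and $C$ a clause with predicate symbols
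$P_1,\dots,P_m$. The relation $R_C\subseteq\{0,1\}^m$ consists of the renamings
of these symbols that take $C$ into~$\K$. The \emph{sort} of its $i$-th
coordinate is the arity of~$P_i$.

$\K$ is \emph{tame} if there is a set $\Ar$ of sorts such that every $R_C$ is
the solution set of a system consisting of Krom clauses on coordinates with
sorts in~$\Ar$, and of linear equations modulo~$2$ on coordinates with sorts
outside~$\Ar$.

The \emph{extension problem} for $\K$ asks, given one clause $C$ and values for
some coordinates, whether some tuple in $R_C$ has these values.
\end{definition}

\begin{example}
The condition `at most one positive unary literal, and an even number of
positive binary literals' defines a tame class, with $\Ar=\{1\}$. The condition
`at most one positive ground literal, and an even number of positive non-ground
literals' does not. The clause $\{P(a),Q(a)\}$ has three admissible renamings
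and forces $1\in\Ar$, whereas $\{P(x),Q(x),R(x)\}$ yields a parity relation
that Krom clauses cannot define.
\end{example}

\begin{theorem}\label{thm:main}
Let $\K$ be a clause class.
\begin{enumerate}
\item[(a)] If $\K$ is not tame, then $\Ren(\K)$ is NP-hard, even if the number
of symbols in each clause is bounded by a suitable constant depending on~$\K$.
\item[(b)] If $\K$ is tame, then $\Ren(\K)$ can be decided, and a suitable
renaming found if one exists, in polynomial time with an oracle for the
extension problem.
\end{enumerate}
In particular, let membership in $\K$ be decidable in polynomial time, and let
$k$ be the largest number of predicate symbols in an input clause. Then
$\Ren(\K)$ is solvable in time $2^kn^{O(1)}$ if $\K$ is tame, and is
NP-complete for some fixed $k$ otherwise.
\end{theorem}

Krom clauses and linear equations are two of the tractable cases in Schaefer's
theorem~\cite{Schaefer}, and we use his method of definable relations. For a
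finite family of many-sorted Boolean relations with constants, a dichotomy also
follows from Bulatov's theorem on conservative constraints~\cite{Bulatov}. Here
there may be infinitely many sorts and relations, the relations are given
implicitly, and their coordinates must be filled with distinct symbols. We give
a direct proof.

A \emph{constraint} is an expression $R_C(l_1,\dots,l_m)$ in which each $l_i$
is $0$, $1$, or a possibly negated propositional variable of the sort of
coordinate~$i$. A relation is \emph{definable} if it is expressed by an
existentially quantified finite conjunction of constraints. Definability is
preserved by conjunction, by projection, by negating a coordinate, and by
fixing the value of a coordinate.

\begin{lemma}\label{lem:tame}
If $\K$ is not tame, then $y_1\lor y_2\lor y_3$ is definable for three distinct
variables of one sort.
\end{lemma}

\begin{proof}
Assume that no such clause is definable. Write $s\sim t$ if $x\lor y$ is
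definable for distinct variables $x,y$ of sorts $s,t$. This relation is
symmetric. It is transitive because $\exists y\,((x\lor y)\land(\neg y\lor z))$
is equivalent to $x\lor z$. Let $\Ar=\{s\mid s\sim t\text{ for some }t\}$. Then
$s\sim s$ for all $s\in\Ar$. We show that $\Ar$ witnesses tameness.

Each $R_C$ is the conjunction of its prime implicates, the minimal
non-tautological clauses valid in it. It suffices to show that each prime
implicate is a Krom clause on sorts in~$\Ar$, or follows from a linear equation
on sorts outside $\Ar$ that is valid in~$R_C$. This is clear for implicates
with at most one literal. Given a longer one, project $R_C$ to its variables
and negate coordinates so that it reads $x_1\lor\dots\lor x_m$. The resulting
definable relation $Q$ does not contain the zero vector. By minimality it
contains every unit vector. Let $s_j$ be the sort of~$x_j$.

\emph{Case 1: some $s_i$ lies in $\Ar$.} Let $j\ne i$. Fixing all other
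coordinates of $Q$ to~$0$ leaves $x_i\lor x_j$ or $x_i\ne x_j$. In the first
case $s_j\sim s_i$. The same holds in the second, because for $y$ of sort $s_i$
the formula $\exists x_i\,(x_i\ne x_j\land(\neg x_i\lor y))$ defines
$x_j\lor y$. Thus $s_j\sim s_i$ and $s_j\in\Ar$ for all~$j$. If $m\ge3$, then
for $y_1,y_2,y_3$ of sort $s_i$ the formula
\[
 \exists x_1x_2x_3\,\Bigl(Q(x_1,x_2,x_3,0,\dots,0)\land
   \bigwedge_{j=1}^3(\neg x_j\lor y_j)\Bigr)
\]
defines $y_1\lor y_2\lor y_3$. Hence $m=2$, as required.

\emph{Case 2: no $s_i$ lies in $\Ar$.} We claim that $Q$ is the solution set of
$x_1+\dots+x_m=1$. Otherwise let $u$ be a vector on which the two differ, with
the least possible number $w$ of ones. Then $w\ge2$. Fix to $0$ the coordinates
where $u$ is zero. If $w$ is even, then $u\in Q$, and fixing all but two of the
remaining coordinates to~$1$ leaves $x\lor y$. If $w$ is odd, then $u\notin Q$,
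and fixing all but three to~$1$ leaves the relation `exactly one of $x,y,z$',
which projects to $\neg x\lor\neg y$. Either way some $s_i$ lies in~$\Ar$, a
contradiction. So the equation is valid in~$Q$, and it implies
$x_1\lor\dots\lor x_m$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
(a) By lemma~\ref{lem:tame}, 3-SAT reduces to the satisfiability of
conjunctions $F$ of constraints over a fixed finite set $\Gamma$ of
relations~$R_C$. Let $h$ bound their numbers of coordinates. We turn $F$ into a
clause set in three steps.

First we remove the constants, by the usual argument for cores. Add to $F$ the
true constraints $R(a)$ for all $R\in\Gamma$ and $a\in R$. For each sort $s$
occurring in $\Gamma$ take a new variable~$z_s$, and in coordinates of sort $s$
replace $0$ by $z_s$ and $1$ by~$\neg z_s$. A solution of $F$ extends to the
new formula by $z_s=0$. Conversely, let a solution of the new formula give
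$z_s$ the value~$g_s$. The added constraints say that adding $g_s$ to all
coordinates of sort~$s$, for all $s$ simultaneously, maps each $R\in\Gamma$
into itself. Hence adding $g_s$ to all variables of sort $s$ gives another
solution. In it all $z_s$ are~$0$, so it solves~$F$.

Next we remove repeated variables. Replace each variable by $2h-1$ copies.
Replace each constraint by all its versions in which pairwise distinct copies
are chosen for the variable occurrences. A solution of the old formula gives
one of the new formula by copying values. Conversely, give each variable the
majority value of its copies. At least $h$ copies have that value, so each old
constraint has a version that uses only such copies, and is satisfied.

Finally, regard variables of sort $s$ as predicate symbols of arity~$s$. Given
a constraint $R_C(l_1,\dots,l_m)$, replace $P_i$ in $C$ by the variable
of~$l_i$, and dualize the corresponding literals if $l_i$ is negative. The new
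symbols are distinct and $\K$ is a clause class, so a renaming takes this
clause into $\K$ iff it satisfies the constraint. The clauses obtained have
boundedly many symbols, and all three steps take polynomial time.

(b) The algorithm must work without knowing~$\Ar$, which we have not assumed to
be computable. Reject if $R_C$ is empty for some input clause~$C$. Otherwise
use the oracle to find all projections of each $R_C$ to at most two
coordinates, and thereby the set $\Phi_C$ of all Krom clauses valid in~$R_C$.
Call a coordinate \emph{disjunctive} if it occurs in a binary projection with
exactly three elements. Let $R'_C$ be the projection of $R_C$ to the
non-disjunctive coordinates.

By tameness $R_C$ is the product of a Krom-definable relation on the sorts in
$\Ar$ and an affine space on the other sorts. Hence all disjunctive coordinates
have sorts in~$\Ar$. Moreover $R'_C$ is affine. Indeed, the projection of the
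second factor is affine. The projection of the first factor is Krom-definable
(eliminate variables by resolution), so it is the conjunction of its
projections to at most two coordinates. Each of these has one, two or four
elements and is therefore affine.

Find a point $a\in R'_C$ by fixing coordinates one after another. In the same
way find for each~$i$, if there is one, a point $a^i\in R'_C$ whose first
difference from $a$ is at coordinate~$i$. The vectors $a^i-a$ form an echelon
basis of $R'_C-a$. From it compute a linear system $\Lambda_C$ defining~$R'_C$.

Let $\Phi$ and $\Lambda$ be the unions of the $\Phi_C$ and of the~$\Lambda_C$.
A suitable renaming satisfies both. Conversely, let $\alpha$ satisfy $\Phi$ and
let $\beta$ satisfy~$\Lambda$. The renaming that follows $\alpha$ on sorts in
$\Ar$ and $\beta$ on the others lies in both factors of every~$R_C$, and is
suitable. It is thus enough to test $\Phi$ and $\Lambda$ \emph{separately}, the
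latter by Gaussian elimination. The argument remains valid if the same values
for some symbols are prescribed in both systems. So a suitable renaming can be
found symbol by symbol.

For the last assertion, note that a polynomial membership test puts $\Ren(\K)$
in NP, and that $2^k$ membership tests answer an oracle query.
\end{proof}

The oracle in part~(b) cannot in general be replaced by a membership test,
unless integers can be factored in polynomial time.

\begin{example}
Encode the prime factorization of each $N\ge2$ canonically by a bit string,
padded to a length $m$ that is a fixed polynomial in the binary length of~$N$.
Let the ground term $t_N$ be the binary numeral for~$N$, and let $c$ be another
constant. Consider the clauses
$\{\pm P_i(t_N,g^i(c))\mid 1\le i\le m\}$ with distinct~$P_i$. Let $\K$ contain
such a clause iff its signs spell the code for~$N$, and let it contain all
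other clauses except those of the form $\{P(c,c)\}$. Membership in $\K$ is
polynomial because primality is~\cite{AKS}. Each $R_C$ is full or a single
point, so $\K$ is tame. A factoring oracle decides $\Ren(\K)$ in polynomial
time, which puts it in $\mathrm{NP}\cap\mathrm{coNP}$. Conversely, testing a
clause for $N$ together with $\{P_i(c,c)\}$ reveals the $i$-th bit of the code.
So $\Ren(\K)$ is not in P unless factoring is polynomial, and not NP-complete
unless $\mathrm{NP}=\mathrm{coNP}$.
\end{example}

\section{Testing for Renamability to Monotone Classes}\label{sec:mono}

\begin{definition}
For a clause $C$ and $X\subseteq C$, let $C[X]$ be obtained by giving the
literals of $C$ pairwise distinct predicate symbols, making those in $X$
positive and the others negative. A clause class $\K$ is \emph{monotone} if for
all~$C$
\begin{enumerate}
\item[(M1)] $C\in\K$ iff $C[C^+]\in\K$;
\item[(M2)] $C[X]\in\K$ and $Y\subseteq X$ imply $C[Y]\in\K$.
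\end{enumerate}
An \emph{obstruction} of $C$ is a minimal $X\subseteq C$ with $C[X]\notin\K$.
For a clause set~$S$, let $\kappa(S)$ be the clause set consisting of all
obstructions of its clauses, with their original signs and symbols.
\end{definition}

Thus membership depends only on signs and arguments, and making a literal
negative does no harm. A renaming takes $C$ into $\K$ iff each obstruction
contains a literal that is negative afterwards. A literal is negative after
renaming by $\rho$ iff its skeleton is true in~$\rho$. So the suitable
renamings are the models of the skeleton of~$\kappa(S)$. This is the encoding
idea of~\cite{Lewis,BFS} in general form.

\begin{example}\label{xa:obs}
Horn, \PVD\ and \OCC\ are monotone. For Horn the obstructions are the pairs of
literals. For \PVD, let $C_v$ be the set of literals containing $v$ at depth
$\tmax(v,C)$. As observed in~\cite{BFS}, $C[X]$ is in \PVD\ iff $X$ includes no
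$C_v$ with $v\in\var(C)$. The obstructions are the minimal sets among these.

For \OCC, call $L\in C$ \emph{eligible} if it is linear and contains each of
its variables $v$ at depth $\tmin(v,C)$. If $X$ is linear, each of its
variables has all further occurrences outside~$X$. The depth condition then
says that the occurrence in $X$ has minimal depth. So $C[X]$ is in \OCC\ iff
the literals of $X$ are eligible and pairwise variable-disjoint. The
obstructions are the singletons of non-eligible literals and the pairs of
eligible literals that share a variable.
\end{example}

\begin{theorem}\label{thm:mono}
Let $\K$ be a monotone clause class with a polynomial-time membership test. If
every obstruction has at most two literals, then $\Ren(\K)$ is in~P. Otherwise
it is NP-complete, even for clauses of bounded size.
\end{theorem}

\begin{proof}
In the first case quadratically many membership tests yield $\kappa(S)$, whose
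skeleton is Krom. In the second case let $X$ be an obstruction of $C$ with
$|X|\ge3$. In $R_{C[C]}$ fix the coordinates outside $X$ to~$1$. The remaining
relation omits exactly one of the $2^{|X|}$ tuples. A Krom clause or a linear
equation excludes either no tuple or at least a quarter of them. Hence $\K$ is
not tame, and theorem~\ref{thm:main} applies.
\end{proof}

For Horn, \OCC\ and \PVD\ we recover the results of~\cite{BFS}. Further cases
can be read off. Renamability to `at most two positive literals' is
NP-complete. Renamability to the intersection of Horn and \PVD\ is polynomial,
since a monotone subclass of Horn has no obstruction with more than two
literals. The two first-order results of~\cite{BFS} can also be sharpened
individually.

\begin{proposition}
Renamability to \OCC\ can be decided, and a suitable renaming found, in linear
time (on a random access machine, with symbols numbered consecutively).
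\end{proposition}

\begin{proof}
Two passes over a clause determine the minimal depths and the eligible
literals. Each other literal gives a unit clause. For a variable $v$ of the
clause, let $l_1,\dots,l_p$ be the skeletons of the eligible literals
containing~$v$. At most one of them may be false. Following the idea
of~\cite{Aspvall}, express this with new variables $h_i$ by the clauses
$l_i\lor h_i$, $\neg h_i\lor h_{i+1}$ and $\neg h_i\lor l_{i+1}$ for
$1\le i<p$. The whole Krom set has size $O(n)$.
\end{proof}

\begin{proposition}
Let $\mathcal D$ be any collection of clause sets that includes all those
renamable to \PVD. If some procedure decides satisfiability correctly on all
members of~$\mathcal D$, then membership in $\mathcal D$ is NP-hard.
\end{proposition}

\begin{proof}
For a propositional CNF $\varphi$ and a register machine $M$ define a clause
set $S(\varphi,M)$. In each clause of $\varphi$ replace every variable $P$ by
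$P(g(x))$ and add the literal $E(x,g(x))$. Describe $M$ by function-free
clauses, with one predicate symbol for each state and one argument for each
register. They are $\{Q_0(0,\dots,0)\}$, $\{\neg Q_{\rm halt}(\bar x)\}$, and,
for increments, decrements and successful zero tests,
\begin{gather*}
 \{\neg Q(..x..),\neg E(x,x'),Q'(..x'..)\},\qquad
 \{\neg Q(..x'..),\neg E(x,x'),Q'(..x..)\},\\
 \{\neg Q(..0..),Q'(..0..)\}.
\end{gather*}
Any model of $\varphi$ renames $S(\varphi,M)$ into \PVD. If $\varphi$ is
unsatisfiable, then $S(\varphi,M)$ entails $E(x,g(x))$, and so is unsatisfiable
if $M$ halts from empty registers. If $M$ does not halt, the graph of $g$ and
the reachable configurations give a model.

For a machine~$M$, let $M_\varphi$ load the binary code of $\varphi$ into a
register by repeated doubling and incrementing, and then run~$M$. By the
recursion theorem there is a fixed $M$ that halts on input $\varphi$ iff the
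given procedure answers `satisfiable' on $S(\varphi,M_\varphi)$. This clause
set is computable from $\varphi$ in polynomial time. For satisfiable $\varphi$
it belongs to~$\mathcal D$. For unsatisfiable $\varphi$ the procedure cannot
return the correct answer on it, so it does not belong to~$\mathcal D$.
\end{proof}

\section{Testing for Ground Renamability to \OCC}\label{sec:ground}

\begin{definition}
A \emph{ground renaming} for $S$ is an arbitrary set $\rho$ of ground atoms
over the Herbrand universe of~$S$. For $C\in S$ and a ground
substitution~$\gamma$, let $X_\rho(C,\gamma)$ consist of the $L\in C$ for which
$L\gamma$ is positive after the signs of all atoms in $\rho$ have been
reversed. $S$ is \emph{ground renamable} to a monotone class $\K$ if there is a
$\rho$ with $C[X_\rho(C,\gamma)]\in\K$ for all $C\in S$ and all~$\gamma$.
\end{definition}

The syntactic conditions are still imposed on the terms of~$C$, but the signs
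may vary from instance to instance. Ordinary renamings are the ground renamings
that ignore arguments, and example~\ref{xa:intro} shows that for \OCC\ the new
notion admits strictly more clause sets. It corresponds to the step from
hyper-resolution to Slagle's semantic resolution~\cite{Slagle}, which Leitsch
studied as a decision procedure in~\cite{Leitsch}. Our question is whether a
suitable interpretation exists at all.

If $\rho$ is read as a Herbrand interpretation, then $X_\rho(C,\gamma)$
consists of the literals $L$ with $L\gamma$ false in~$\rho$. Hence $\rho$ is
suitable iff it is a model of~$\kappa(S)$, and Herbrand's theorem gives:

\begin{proposition}\label{prop:kappa}
A clause set $S$ is ground renamable to a monotone class iff the first-order
clause set $\kappa(S)$ is satisfiable.
\end{proposition}

Satisfiability of first-order Krom clauses is undecidable in general. For
\OCC, however, example~\ref{xa:obs} shows that a binary obstruction consists of
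two linear literals in which each shared variable has the same depth. Only the
unit obstructions are unrestricted.%
\footnote{Depth-preserving rules are also reduced to finite graphs in the work
of Aubert, Bagnol, Pistone and Seiller on balanced logic programs~\cite{ABPS}.
Here the units compare subterms of unbounded size, so we must also keep track
of where subterms are moved.}

\begin{theorem}\label{thm:ground}
Ground renamability to \OCC\ is EXPSPACE-complete, even if all symbols have
arity at most two. It is PSPACE-complete for every fixed bound on the term
depth. It is decidable in polynomial time if both the term depth and the
arities of all symbols are bounded.
\end{theorem}

Let $d$ be the greatest depth in~$S$, let $r\ge2$ bound the arities, and put
$N=r^{d+3}$. We use the signature of~$S$, with a constant added if there is
none. A \emph{pattern} is a linear literal in which function symbols and
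constants occur only at depths up to~$d$, and variables only at depth $d+1$. It
has at most $N$ symbols. Every ground literal $G$ is an instance of a
pattern~$[G]$, unique up to the names of variables, which is obtained by
cutting off the subterms at depth $d+1$. We note:
\begin{itemize}
\item[$(*)$] Let $L$ be linear with $\tau(L)\le d$, let $A$ be a pattern, and
let $L\gamma=A\delta$ be ground. Then $A=L\theta$ for a substitution $\theta$
with $x\theta\delta=x\gamma$ for all $x\in\var(L)$.
\end{itemize}
Indeed, $A$ agrees with $L\gamma$ down to depth~$d$, and we take for $x\theta$
the subterm of $A$ at the unique position of $x$ in~$L$.

For ground literals write $G\to H$ if $G^d=L\gamma$ and $H=M\gamma$ for some
$\gamma$ and some binary obstruction $\{L,M\}\in\kappa(S)$, taken in either
order. Fix a set $V$ of $3N$ variables. For patterns with variables in $V$
write $A\Rightarrow B$ if likewise $A^d=L\theta$ and $B=M\theta$ for
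some~$\theta$. The first graph may be infinite, but the second is finite. A
star denotes reflexive and transitive closure.

\begin{lemma}\label{lem:lift}
$G\to^*H$ iff there are patterns $A\Rightarrow^*B$ and a ground substitution
$\delta$ with $A\delta=G$ and $B\delta=H$.
\end{lemma}

\begin{proof}
Given a path of patterns, extend $\delta$ to all of $V$ and apply it to the
path. For the converse we use induction on the length of the ground path. For
length zero take $A=B=[G]$. Suppose that $A,B,\delta$ have been found for
$G\to^*H$, and let $H^d=L\gamma$ and $H'=M\gamma$ for a binary obstruction
$\{L,M\}$. By $(*)$ we have $B^d=L\theta$ with $x\theta\delta=x\gamma$ on
$\var(L)$.

Extend $\theta$ to each $y\in\var(M)\setminus\var(L)$ as follows. If $y$ has
depth $e$ in~$M$, let $y\theta$ be $y\gamma$ with its subterms at depth $d+1-e$
replaced by variables. Choose all these variables distinct and outside
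$\var(A)\cup\var(B)$. At most $N$ are needed, so $V$ is large enough. Redefine
$\delta$ on them as the subterms they replace, and put $B'=M\theta$. Then
$A\delta=G$ still holds, and $B'\delta=H'$.

$B'$ is linear, because $M$ is linear and the terms substituted into it are
linear and pairwise variable-disjoint. A variable shared by $L$ and $M$ has the
same depth in both, so the subterms taken from $B$ keep their depth. Hence $B'$
is a pattern, and $B\Rightarrow B'$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:ground}]
\emph{Upper bounds.} The set $\kappa(S)$ consists of unit and binary clauses.
It is unsatisfiable iff one of the following holds:
\begin{enumerate}
\item[(i)] $U\gamma\to^*(W\gamma')^d$ for some unit obstructions $\{U\},\{W\}$
and ground substitutions $\gamma,\gamma'$;
\item[(ii)] $G\to^*G^d\to^*G$ for some ground literal~$G$.
\end{enumerate}
Either condition clearly excludes a model. Conversely, if $\kappa(S)$ is
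unsatisfiable, so is a finite set of its ground instances. The implication
graph of that set has a closed walk through a literal and its dual. If all its
edges come from binary obstructions, we have~(ii). Otherwise, the part of the
walk between an edge coming from a unit obstruction and the next such edge
(possibly the same one) gives~(i).

Rename the variables of $U$ and $W$ apart from each other and from~$V$. By
lemma~\ref{lem:lift}, (i) holds iff for some such $U,W$ there is a path
$A\Rightarrow^*B$ for which the pair $(A,B)$ unifies with $(U,W^d)$. Condition
(ii) holds iff there are paths $A\Rightarrow^*B$ and $A'\Rightarrow^*B'$ such
that $A$, $B^d$, $(A')^d$ and $B'$ differ only in the names of variables.
Necessity follows from the lemma, since all four are patterns of~$G$. For
sufficiency, substitute one constant for all variables.

Edges and unifiability can be tested in time polynomial in $n+N$. Paths can be
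guessed step by step, keeping only the first and the current pattern. By
Savitch's theorem~\cite{Savitch}, deterministic space polynomial in $n+N$
suffices. The number $N$ is at most exponential in a polynomial of~$n$, and is
polynomial in $n$ if $d$ is bounded. If $d$ and $r$ are both bounded, then $N$
is constant. The graph of patterns then has polynomial size, and we compute its
transitive closure.

\emph{Lower bounds.} Fix a language in EXPSPACE. From an input word we can
compute in polynomial time a number $m\ge1$, in unary, and a deterministic
Turing machine with the following property. Started in state $Q_0$ on a blank
cyclic tape of $2^m$ cells, it reaches state $Q_1$ iff the word is \emph{not}
in the language. (The machine begins by writing the word.) We may assume that
each instruction either reads and rewrites the scanned cell, or moves the head.

List the tape contents starting at the head, treat tape symbols as constants,
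and encode the list by
\[
 T(a_0)=a_0,\qquad
 T(a_0a_1\dots a_{2l-1})=
 f\bigl(T(a_0a_2\dots a_{2l-2}),\,T(a_1a_3\dots a_{2l-1})\bigr).
\]
The scanned cell is the leftmost leaf. It is rewritten by the rule
\[
 f(\dots f(f(a,z_1),z_2)\dots,z_m)\;\mapsto\;
 f(\dots f(f(a',z_1),z_2)\dots,z_m).
\]
A move to the right rotates the list, and
\[
 T(a_1\dots a_{2l-1}a_0)=
 f\bigl(T(a_1a_3\dots a_{2l-1}),\,T(a_2\dots a_{2l-2}a_0)\bigr).
\]
So we have to exchange the two subtrees and then rotate the new right subtree.
This amounts to applying the rules
\[
 f(z_1,\dots f(z_j,f(x,y))\dots)\;\mapsto\;f(z_1,\dots f(z_j,f(y,x))\dots)
\]
for $j=0,\dots,m-1$ in turn. A move to the left applies them in the opposite
order. Introduce intermediate states so that each step applies one rule. For a
step from state $Q$ to state $Q'$ by a rule $s\mapsto s'$, put the clause
$\{\neg Q(s,w),\,Q'(s',w)\}$ into~$S$. Both literals are eligible, and they
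share the variable~$w$. Finally add the two non-linear units
\begin{gather*}
 \{Q_0(x_m,\langle x_0,\,f(x_0,x_0),x_1,\,\dots,\,
        f(x_{m-1},x_{m-1}),x_m\rangle)\},\\
 \{\neg Q_1(z,\langle b,\,y_1,y_1,\,\dots,\,y_m,y_m\rangle)\},
\end{gather*}
where $b$ is the blank and the angle brackets denote lists of length $2m+1$
built from~$f$.

Each clause is its own only obstruction, so $\kappa(S)=S$. The Horn set $S$ is
unsatisfiable iff a sequence of steps leads from an instance of the first unit
to the dual of an instance of the second. No step changes the second argument,
so the two lists must be equal. This forces $x_0=b$ and
$x_i=f(x_{i-1},x_{i-1})$, that is, $x_m$ encodes the blank tape. Conversely,
with these values and $y_i=x_i$ the lists are equal. Thus $S$ is unsatisfiable
iff the machine reaches~$Q_1$. By proposition~\ref{prop:kappa}, $S$ is ground
renamable iff the word is in the language.

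For PSPACE-hardness at depth zero, take a machine with $m$ cells and use the
usual encoding. Each cell is a separate argument, and the predicate symbol
records the state and the head position. Append two arguments $w,w'$ to both
literals of each step. The units are $\{Q_0(b,\dots,b,w,w)\}$ and, for each
final state and head position, $\{\neg Q_1(z_1,\dots,z_m,w,w)\}$. Again
$\kappa(S)=S$, and the same conclusion follows.
\end{proof}

\section{Testing for Ground Renamability to Horn and \PVD}\label{sec:undec}

Horn and \OCC\ are equally easy for ordinary renamings. For ground renamings
they differ, since the obstructions for Horn need not preserve depth.

\begin{proposition}
Ground renamability to Horn and ground renamability to \PVD\ are undecidable,
even for depth at most two and arity at most three.
\end{proposition}

\begin{proof}
Describe a two-counter machine by a set $T$ of Krom clauses. It contains
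$\{Q_0(0,0)\}$, $\{\neg Q_{\rm halt}(x,y)\}$, and for the instructions clauses
of the forms
\[
 \{\neg Q(x,y),Q'(g(x),y)\},\quad \{\neg Q(g(x),y),Q'(x,y)\},\quad
 \{\neg Q(0,y),Q'(0,y)\},
\]
and likewise for the second counter. $T$ is unsatisfiable iff the machine halts
from empty counters, which is undecidable~\cite{Minsky}.

For Horn, obtain $S$ by replacing each unit $\{U\}$ with $\{U,Z\}$ and
$\{U,\neg Z\}$, where $Z$ is a new nullary symbol. All clauses now have two
literals, so $\kappa(S)=S$.

For \PVD, give all atoms of each $C\in T$ a new variable $v$ as third argument,
obtaining~$C'$. Let $S$ consist of the clauses
$C'\cup\{\neg D(g(g(x))),\neg D(g(g(y)))\}$ with a new symbol~$D$. The
obstructions of such a clause are $C'$ and the two negative $D$-units.

In both cases $\kappa(S)$ is satisfiable iff $T$ is, and
proposition~\ref{prop:kappa} applies.
\end{proof}

\section{Deciding Satisfiability without Extracting a Renaming}\label{sec:sat}

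An ordinary renaming can be computed and applied before a theorem prover is
called. A ground renaming may be an infinite object, but it does not have to be
computed: its existence is enough. The depth invariants in the following proof
are those behind the hyper-resolution procedures of~\cite{FLTZ}.

\begin{proposition}
Satisfiability is decidable for the clause sets that are ground renamable to
\OCC, and for those that are ground renamable to \PVD. The procedures do not
need the renaming as input.
\end{proposition}

\begin{proof}
Let $\rho$ be a suitable ground renaming for~$S$, and let $d$ be the greatest
depth in~$S$.

For \OCC, take a propositional variable $p_A$ for each pattern~$A$, up to the
names of variables. Let $\Pi$ consist of the clauses
$\neg p_A\lor\neg p_{A^d}$ and the implications
\[
 \bigwedge_{L\in C\setminus X}p_{[L^d\gamma]}\;\longrightarrow\;
 \bigvee_{M\in X}p_{[M\gamma]}
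\]
for all $C\in S$, all $X\subseteq C$ with $C[X]$ in \OCC, and all
ground~$\gamma$. The set $\Pi$ is finite and does not depend on~$\rho$. It is
computable, since substitutions by terms of depth at most $d+1$ already yield
all its members. We show that $S$ is satisfiable iff $\Pi$ is.

Given a Herbrand model $I$ of~$S$, make $p_A$ true iff all ground instances of
$A$ are true in~$I$. The clauses of the first kind hold. Suppose that an
implication fails. For each $M\in X$ choose a ground instance of $[M\gamma]$
that is false in~$I$. By $(*)$ it is an instance of~$M$. The literals of $X$
are variable-disjoint, so a single $\gamma'$ produces all these instances and
agrees with $\gamma$ outside $\var(X)$. A variable $x$ of $X$ occurs there at
depth $e=\tmin(x,C)$, and $x\gamma'$ agrees with $x\gamma$ down to depth $d-e$.
All occurrences of $x$ in $C$ have depth at least~$e$, so
$[L\gamma']=[L\gamma]$ for every $L\in C$. By the premise of the implication,
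$L\gamma'$ is false in $I$ for all $L\in C\setminus X$. So $C\gamma'$ is false
in~$I$, a contradiction.

Given a model of~$\Pi$, define a Herbrand interpretation~$I$. A ground atom $G$
is true if $p_{[G]}$ holds, false if $p_{[G^d]}$ holds, and otherwise has its
value in~$\rho$. Suppose that $C\gamma$ is false in~$I$, and put
$X=X_\rho(C,\gamma)$. For $L\in C\setminus X$ the literal $L\gamma$ is true in
$\rho$ and false in~$I$, so $p_{[L^d\gamma]}$ holds. Since $C[X]$ is in \OCC,
the corresponding implication yields an $M\in X$ for which $p_{[M\gamma]}$
holds. Then $M\gamma$ is true in~$I$, a contradiction.

For \PVD, it suffices to test the finitely many ground instances of depth at
most~$d$. If they have a model, follow it on atoms of depth at most $d$ and
follow $\rho$ on all other atoms. An instance $C\gamma$ of greater depth has a
variable $v$ with $\tmax(v,C)+\tau(v\gamma)>d$. All literals of $C_v\gamma$
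then have depth greater than~$d$. One of them is true in $\rho$ by
example~\ref{xa:obs}, so $C\gamma$ is satisfied.
\end{proof}

Together with theorem~\ref{thm:ground} and example~\ref{xa:intro}, this gives a
proper extension of the renamable \OCC\ sets for which both membership and
satisfiability are decidable.

\end{document}
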